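\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\eco}{econv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ramp}{\overline{\mathbb{R}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\RT}{\mathbb{R}^{(T)}_+}
\newcommand{\xb}{\overline{x}}
\newcommand{\ep}{\mathrm{e}^\prime}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the characterization of condition (ECC) in DC optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Fajardo and Vidal, which characterizes the regularity condition (ECC) by a formula for $c$-conjugates and by a sum rule for $\varepsilon$-$c$-subdifferentials. The proof uses only the definitions, and shows that the three statements describe the same equality of sets. A separate argument removes one of the two hypotheses of the theorem. We also show that the strong duality result for DC problems drawn from it holds if $0\cdot(+\infty)=+\infty$ and fails if $0\cdot(+\infty)=0$, whereas its inf-max version holds in both cases.
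\end{abstract}

\textbf{Keywords:} Evenly convex function, $c$-conjugation, $\varepsilon$-$c$-subdifferential, DC problem, Lagrange duality, regularity condition

\medskip
\textbf{MSC Subject Classification.} 52A20, 26B25, 90C26, 49N15.

\section{Introduction}

In DC optimization one minimizes a difference of convex functions, often under convex constraints. Dual problems then rest on a formula for the conjugate of a convex function restricted to the feasible set. For Fenchel conjugation, such formulas and the related sum rules are governed by closedness conditions on sums of epigraphs; see Burachik and Jeyakumar \cite{BJ2005} and, for DC problems, Dinh, Nghia and Vallet \cite[Th.~3.1]{DNV2010}.

A set is evenly convex, or e-convex, if it is an intersection of open half-spaces \cite{F1952}, and a function is e-convex if its epigraph is \cite{RVP2011}. These functions have their own conjugation scheme, the $c$-conjugation of \cite{MLVP2011}, which was applied to Fenchel duality in \cite{FVR2012} and to Lagrange duality in \cite{FRV2016}. Within this scheme, the main theorem of Fajardo and Vidal \cite[Th.~5.1]{FV2025} states that a condition called (ECC) is equivalent to a conjugate formula and to an $\varepsilon$-$c$-subdifferential formula. Their proof is a cycle of three implications. It needs the computation of an $\ep$-convex hull \cite[Prop.~4.2]{FV2025}, which draws on the proof of \cite[Prop.~4.1]{FRV2016}, and a theorem on the $c$-conjugate of a sum \cite[Th.~4]{FVR2012}. It also passes repeatedly between epigraphs and subgradients by means of \cite[Lem.~9]{FVR2012}.

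Our purpose is to prove the theorem without these results. We compare two sets $S\subseteq E$ and check that each of the three statements says $S=E$. The hull computation is replaced by the scaling of one inequality. The two sides of the subdifferential formula turn out to be the sections of $E$ and $S$ by one hyperplane, so a single identity replaces the two inclusions of that formula and the converse implication.

The ingredients have clear precedents. Viewing the epigraph of a conjugate as a set of elementary minorants is standard in abstract convexity \cite{R2000,JRW2007}. So is the link between additivity of these sets and exactness of the infimal convolution; see \cite{JRW2007} and \cite[Prop.~9, Cor.~4]{DSU2022}. Those results add elementary functions pointwise, whereas here one adds their parameters, which is a different operation. The equality $S=E$ occurs as an intermediate step in \cite{FV2025}, and our formula \eqref{eq:section}, which we verify directly, is a sectionwise form of \cite[Lem.~9]{FVR2012}.

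Sections \ref{sec:prelim} and \ref{sec:problems} fix the notation and the problems. Section \ref{sec:main} contains the proof, and then shows that one hypothesis can be dropped. Section \ref{sec:duality} examines the application to strong duality \cite[Th.~5.3]{FV2025}, and Section \ref{sec:conclusions} sums up.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a separated locally convex space with dual $X^*$, and let $\Ramp=\R\cup\{\pm\infty\}$. The indicator function $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere. We write $w=(x^*,y^*,\alpha)$ for the points of $W:=X^*\times X^*\times\R$. The coupling function and the \emph{$c$-conjugate} of $\varphi:X\to\Ramp$ are
\[
c(x,w):=\begin{cases}\pr{x}{x^*},&\text{if }\pr{x}{y^*}<\alpha,\\ +\infty,&\text{otherwise,}\end{cases}
\qquad
\varphi^c(w):=\sup_{x\in\dom\varphi}\{c(x,w)-\varphi(x)\},
\]
where $\dom\varphi=\{x:\varphi(x)<+\infty\}$. Each $p=(w,\beta)\in W\times\R$ defines an \emph{e-affine} function $a_p:=c(\cdot,w)-\beta$. By definition,
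\begin{equation}\label{eq:epi}
\epi\varphi^c=\{p\,:\,a_p\le\varphi\}.
\end{equation}
Since strict inequalities can be added and multiplied by positive numbers,
\begin{equation}\label{eq:sub}
a_{p+q}\le a_p+a_q,\qquad a_{sp}=s\,a_p\quad(s>0).
\end{equation}

The \emph{e-convex hull} of $\varphi$ is understood as its biconjugate, that is, $\eco\varphi:=\sup\{a_p:a_p\le\varphi\}$. This is the largest e-convex minorant of $\varphi$ whenever $\varphi$ has a proper e-convex minorant \cite{ML2005,MLVP2011}; Remark \ref{rem:tacit} discusses the other case. The functions $\varphi$ and $\eco\varphi$ have the same e-affine minorants, so
\begin{equation}\label{eq:hull}
\epi(\eco\varphi)^c=\epi\varphi^c.
\end{equation}

A set $D\subseteq W\times\R$ is \emph{$\ep$-convex} \cite{FVR2012} if it is the epigraph of a function $\sup_{(x,r)\in G}\{c(x,\cdot)-r\}$ with $G\subseteq X\times\R$. Such a function is $\psi^c$ for $\psi(x):=\inf\{r:(x,r)\in G\}$, and every $\psi^c$ arises from $G=\epi\psi$. Thus
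\begin{equation}\label{eq:eprime}
D\text{ is $\ep$-convex}\iff D=\epi\psi^c\text{ for some }\psi:X\to\Ramp.
\end{equation}

Two proper functions $f_1,f_2$ satisfy the \emph{additivity condition} if
\begin{equation}\tag{AC}
\eco(f_1+f_2)=\sup\{a_p\,:\,p\in\epi f_1^c+\epi f_2^c\}.
\end{equation}
By \eqref{eq:epi}, the family on the right is the one denoted by $\widetilde{\mathcal E}_{f_1,f_2}$ in \cite[Def.~2.4]{FV2025}.

Finally, if $\varphi(\xb)\in\R$ and $\varepsilon\ge0$, the \emph{$\varepsilon$-$c$-subdifferential} $\partial_{c,\varepsilon}\varphi(\xb)$ consists of those $w\in W$ such that $\pr{\xb}{y^*}<\alpha$ and
\begin{equation}\label{eq:subgrad}
\varphi(x)-\varphi(\xb)\ge c(x,w)-\pr{\xb}{x^*}-\varepsilon\quad\text{for all }x\in X.
\end{equation}
It is empty if $\varphi(\xb)\notin\R$.

\section{Primal and dual problems}\label{sec:problems}

Let $T$ be any index set and let $f$, $g$ and $h_t$, $t\in T$, be proper convex functions on $X$. The primal problem, with optimal value $v(P)$, is
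\begin{equation}\tag{$P$}
\inf_{x\in A}\{f(x)-g(x)\},\qquad A:=\{x\in X:h_t(x)\le0,\ t\in T\},
\end{equation}
where $f-g=+\infty$ outside $\dom f$. Let $\RT$ be the set of finitely supported nonnegative families $\lambda=(\lambda_t)_{t\in T}$, and put $\lambda h:=\sum_t\lambda_th_t$. Unless we specify it, $0\cdot(+\infty)$ may be read either as $0$ or as $+\infty$. The dual problem proposed in \cite{FV2025} is
\begin{equation}\tag{$\widetilde D_L$}
\sup_{\lambda\in\RT}\ \inf_{w\in\dom g^c}\Phi(\lambda,w),\qquad
\Phi(\lambda,w):=g^c(w)-\big(f^c\oplus(\lambda h)^c\big)(w),
\end{equation}
where $(k_1\oplus k_2)(w):=\inf_{u\in W}\{k_1(u)+k_2(w-u)\}$. As in the computation in \cite[Ex.~3.1]{FV2025}, points outside $\dom g^c$ do not contribute to the infimum.

Following \cite{FV2025}, we consider the sets
\[
K:=\bigcup_{\lambda\in\RT}\epi(\lambda h)^c,\qquad
\B:=\{x\in X:(\eco\lambda h)(x)\le0\text{ for all }\lambda\in\RT\},
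\]
and the condition
\begin{equation}\tag{ECC}
\epi f^c+K\ \text{ is $\ep$-convex}.
\end{equation}
Writing out the hulls gives
\begin{equation}\label{eq:B}
\B=\{x\in X:a_q(x)\le0\text{ for all }q\in K\}.
\end{equation}
The set $K$ is a cone, because $a_q\le\lambda h$ implies $a_{sq}\le(s\lambda)h$ for $s>0$. It contains $(0,0,1,0)$, whose e-affine function is $0\le 0h$.

We assume from now on that
\begin{equation}\label{eq:feas}
\B\cap\dom f\neq\emptyset.
\end{equation}
This holds whenever $v(P)<+\infty$, since $A\subseteq\B$. It is used tacitly in \cite{FV2025} and cannot be omitted; see Remark \ref{rem:tacit}.

\section{Characterization of (ECC)}\label{sec:main}

The two sets to be compared are
\[
S:=\epi f^c+K,\qquad E:=\epi(f+\delta_\B)^c.
\]
By \eqref{eq:B} we have $K\subseteq\epi\delta_\B^c$, so \eqref{eq:epi} and \eqref{eq:sub} yield
\begin{equation}\label{eq:SE}
S\subseteq\epi f^c+\epi\delta_\B^c\subseteq E.
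\end{equation}

\begin{theorem}[Th.~5.1, \cite{FV2025}]\label{thm:main}
Let $f$ and $\delta_\B$ satisfy \textup{(AC)} and let $K$ be $\ep$-convex. Then the following are equivalent.
\begin{itemize}
\item[i)] \textup{(ECC)} holds.
\item[ii)] For every $w\in W$,
\[
(f+\delta_\B)^c(w)=\min_{\lambda\in\RT}\ \min_{u\in W}\ \{f^c(u)+(\lambda h)^c(w-u)\}.
\]
\item[iii)] For every $\xb\in\B\cap\dom f$ and $\varepsilon\ge0$,
\[
\partial_{c,\varepsilon}(f+\delta_\B)(\xb)=
\bigcup_{\lambda\in\RT}\
\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon+(\eco\lambda h)(\xb)}}
\big\{\partial_{c,\varepsilon_1}f(\xb)+\partial_{c,\varepsilon_2}(\eco\lambda h)(\xb)\big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix any $\xb\in\B\cap\dom f$. We show that each statement is equivalent to $S=E$.

\medskip\noindent
\textit{i) $\Leftrightarrow S=E$.} The set $E$ is $\ep$-convex by \eqref{eq:eprime}, so $S=E$ implies \textit{i)}. Conversely, assume \textit{i)} and write $K=\epi\kappa^c$ and $S=\epi\psi^c$. Then $\kappa\ge s\,a_q$ for all $q\in K$ and $s>0$. Taking $q=(0,0,1,0)$ gives $\kappa\ge0$, and letting $s\to+\infty$ gives $\kappa=+\infty$ outside $\B$, by \eqref{eq:B}. Hence $\kappa\ge\delta_\B$, so $K\supseteq\epi\delta_\B^c$ and
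\begin{equation}\label{eq:K}
K=\epi\delta_\B^c.
\end{equation}
Now (AC) gives $\eco(f+\delta_\B)=\sup_{p\in S}a_p\le\psi$. By \eqref{eq:hull}, $E\subseteq\epi\psi^c=S$.

\medskip\noindent
\textit{ii) $\Leftrightarrow S=E$.} No conjugate in \textit{ii)} takes the value $-\infty$, because $\xb$ lies in the domains of $f$, $f+\delta_\B$ and $\eco\lambda h$. Thus $(w,\beta)\in S$ if and only if one of the sums $f^c(u)+(\lambda h)^c(w-u)$ is at most $\beta$. So $S\subseteq E$ says that no such sum is below $(f+\delta_\B)^c(w)$, and $E\subseteq S$ says that, whenever this value is finite, some sum does not exceed it. Together these two assertions are \textit{ii)}.

\medskip\noindent
\textit{iii) $\Leftrightarrow S=E$.} A set $D\subseteq W\times\R$ is determined by its sections
\[
D[\tau]:=\{w\in W:(w,\pr{\xb}{x^*}+\tau)\in D\},\qquad\tau\in\R.
\]
If $\varphi(\xb)\in\R$, then by \eqref{eq:epi} the relation $w\in(\epi\varphi^c)[\varepsilon-\varphi(\xb)]$ is exactly \eqref{eq:subgrad}, which at $x=\xb$ forces $\pr{\xb}{y^*}<\alpha$ and $\varepsilon\ge0$. Hence
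\begin{equation}\label{eq:section}
(\epi\varphi^c)[\varepsilon-\varphi(\xb)]=
\begin{cases}\partial_{c,\varepsilon}\varphi(\xb),&\text{if }\varepsilon\ge0,\\ \emptyset,&\text{if }\varepsilon<0.\end{cases}
\end{equation}
In particular, the left-hand side of \textit{iii)} is $E[\varepsilon-f(\xb)]$. By \eqref{eq:hull} and the linearity of $\pr{\xb}{\cdot}$,
\[
S[\varepsilon-f(\xb)]=\bigcup_{\lambda\in\RT}\ \bigcup_{\tau_1+\tau_2=\varepsilon-f(\xb)}
\big\{(\epi f^c)[\tau_1]+(\epi(\eco\lambda h)^c)[\tau_2]\big\}.
\]
Putting $\tau_1=\varepsilon_1-f(\xb)$ and $\tau_2=\varepsilon_2-(\eco\lambda h)(\xb)$, we see from \eqref{eq:section} that this is the right-hand side of \textit{iii)}. (If $(\eco\lambda h)(\xb)=-\infty$, then $\epi(\lambda h)^c=\emptyset$ and $\lambda$ contributes to neither union.) So the formula in \textit{iii)} states that $S[\varepsilon-f(\xb)]=E[\varepsilon-f(\xb)]$ for all $\varepsilon\ge0$. For $\varepsilon<0$ both sections are empty, by \eqref{eq:section} and \eqref{eq:SE}. The formula is therefore equivalent to $S=E$, whichever $\xb$ was fixed.
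\end{proof}

\begin{remark}\label{rem:free}
The hypotheses (AC) and ``$K$ is $\ep$-convex'' were used only to deduce $S=E$ from \textit{i)}, and \eqref{eq:K} needs only the second of them. The convexity of $f$ and $h_t$ was not used. Moreover, it suffices to check \textit{iii)} at a single point $\xb$.
\end{remark}

\begin{remark}\label{rem:tacit}
We have made explicit two things that the proof in \cite{FV2025} takes for granted. The theorem can fail without either of them.

a) The first is \eqref{eq:feas}, used there in \textit{iii)} $\Rightarrow$ \textit{i)}. Take $X=\R$, $f=\delta_{\{0\}}$ and the single constraint $h=\delta_{\{1\}}$. Then $\B=\{1\}$,
\[
\epi f^c=\{p:\alpha>0,\ \beta\ge0\},\qquad K=\epi\delta_\B^c=\{p:y^*<\alpha,\ x^*\le\beta\},
\]
and $S=\R^4$. Both hypotheses hold and \textit{iii)} is vacuous. But \textit{ii)} fails, since its left-hand side is $-\infty$ and none of the sums is.

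b) The second is the identification of $\eco\lambda h$ with the biconjugate, made in the proof of \cite[Prop.~4.2]{FV2025}. Suppose that hulls are read instead as largest e-convex minorants. Condition (AC) in that reading implies ours, since it makes the hull a supremum of e-affine minorants. So only $\B$ is at issue, and only if some $\lambda h$ has no e-affine minorant, which cannot happen in finite dimension. In that case every open half-space containing $\epi\lambda h$ is vertical, so the largest e-convex minorant is $-\infty$ on the e-convex hull of $\dom\lambda h$ and $+\infty$ elsewhere.

If $0\cdot(+\infty)=+\infty$, this does not change $\B$, because $\lambda=0$ already confines $\B$ to that hull. If $0\cdot(+\infty)=0$, it makes the theorem false. Indeed, let $U$ be the closed unit ball of an infinite-dimensional normed space, $\ell$ a discontinuous linear form, $f=0$ and $h=\ell+\delta_U$. As $\ell$ is unbounded below on $U$, we have $\epi(\lambda h)^c=\emptyset$ for $\lambda>0$, so $S=K=\epi f^c$. In that reading $\B=U$, so both hypotheses and \textit{i)} hold. But at $w=(x^*,0,1)$ with $x^*\ne0$, the two sides of \textit{ii)} are $\|x^*\|$ and $+\infty$.
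\end{remark}

In \cite[Ex.~5.4]{FV2025}, conditions (AC) and (ECC) hold although $K$ is not $\ep$-convex. The next result shows that the hypothesis on $K$ is never needed.

\begin{proposition}\label{prop:noK}
The equality $S=E$ holds if and only if \textup{(ECC)} holds and $f$ and $\delta_\B$ satisfy \textup{(AC)}. Consequently, Theorem \ref{thm:main} remains true when $K$ is not $\ep$-convex.
\end{proposition}

\begin{proof}
If $S=E$, then (ECC) follows from \eqref{eq:eprime} and (AC) from \eqref{eq:SE}. Conversely, assume (AC) and $S=\epi\psi^c$. Fix $p\in\epi f^c$, $q\in\epi\delta_\B^c$ and $x\in\dom\psi$. It suffices to prove $a_{p+q}(x)\le\psi(x)$, for then (AC) gives $\eco(f+\delta_\B)\le\psi$ and hence $E\subseteq S$.

For $z\in X$ consider the linear forms $L_z(w,\beta):=\pr{z}{x^*}-\beta$ and $M_z(w,\beta):=\pr{z}{y^*}-\alpha$, which depend affinely on $z$. For $k\in K$ and $s>0$ we have $p+sk\in S$, so
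\begin{equation}\label{eq:LM}
L_x(p)+sL_x(k)\le\psi(x),\qquad M_x(p)+sM_x(k)<0.
\end{equation}
Letting $s\to0$ gives $L_x(p)\le\psi(x)$ and $M_x(p)\le0$. Letting $s\to+\infty$ gives $L_x\le0$ and $M_x\le0$ on $K$. By \eqref{eq:B}, $z\in\B$ means that $L_z\le0$ and $M_z<0$ on $K$. Hence, for $\xb\in\B$, the points $(1-\theta)\xb+\theta x$ with $0\le\theta<1$ lie in $\B$. Since $L_z(q)\le0$ and $M_z(q)<0$ for $z\in\B$, letting $\theta\to1$ gives $L_x(q)\le0$ and $M_x(q)\le0$.

Thus $L_x(p+q)\le\psi(x)$, and it remains to see that $M_x(p+q)<0$. This is clear if $M_x(p)<0$. If $M_x(p)=0$, then \eqref{eq:LM} gives $M_x<0$ on $K$, so $x\in\B$ and $M_x(q)<0$. The last assertion now follows from Remark \ref{rem:free}.
\end{proof}

\section{Duality results for $(P)-(\widetilde D_L)$}\label{sec:duality}

In \cite[Th.~5.3]{FV2025}, strong duality for $(P)-(\widetilde D_L)$ is deduced by inserting \textit{ii)} into a Toland-type formula \cite{T1978,ML1990}. This substitution gives an infimum of maxima, while $(\widetilde D_L)$ has the two operations in the opposite order. Whether they can be exchanged depends on the meaning of $0\cdot(+\infty)$, which is $+\infty$ in \cite[Exs.~3.1, 4.1]{FV2025} and $0$ in \cite[Ex.~4.7]{FV2025}. We treat both readings.

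\begin{theorem}\label{thm:dual}
Let $f$ and $\delta_\B$ satisfy \textup{(AC)}, let \textup{(ECC)} hold, let $g$ be e-convex, and suppose that $v(P)=\inf_\B(f-g)$. Then
\begin{equation}\label{eq:infmax}
v(P)=\inf_{w\in\dom g^c}\ \max_{\lambda\in\RT}\Phi(\lambda,w).
\end{equation}
If in addition $K$ is $\ep$-convex and $0\cdot(+\infty)=+\infty$, then $v(P)=v(\widetilde D_L)$ and $\lambda=0$ solves $(\widetilde D_L)$.
\end{theorem}

\begin{proof}
A proper e-convex function is the supremum of its e-affine minorants \cite[Th.~16]{MLVP2011}. So $g=\sup_{w\in\dom g^c}\{c(\cdot,w)-g^c(w)\}$, where $g^c$ is finite on its domain. Exchanging two infima,
\begin{align*}
v(P)&=\inf_{x\in\B\cap\dom f}\ \inf_{w\in\dom g^c}\{f(x)-c(x,w)+g^c(w)\}\\
&=\inf_{w\in\dom g^c}\{g^c(w)-(f+\delta_\B)^c(w)\}.
\end{align*}
Statement \textit{ii)} holds by Proposition \ref{prop:noK}, and it gives \eqref{eq:infmax}.

Under the additional assumptions, \eqref{eq:K} holds, every $\lambda h$ has domain $C:=\bigcap_t\dom h_t$, and $0h=\delta_C$. We claim that $C\subseteq\B$. If $x\notin\B$, take $q=(x^*,y^*,\alpha,\beta)\in K$ with $a_q(x)>0$. One of the sets
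\[
\{z:\pr{z}{y^*}<\alpha\},\qquad\{z:\pr{z}{x^*}<\pr{x}{x^*}\}
\]
contains $\B$ and misses $x$. Its indicator function is an e-affine minorant of $\delta_\B$, hence of some $\lambda h$ by \eqref{eq:K}. So $x\notin C$, which proves the claim.

Therefore $\delta_\B\le0h$ and $K\subseteq\epi(0h)^c$, that is, $(0h)^c\le(\lambda h)^c$ for every $\lambda$. The maximum in \eqref{eq:infmax} is thus attained at $\lambda=0$ for all $w$ simultaneously, and the conclusion follows.
\end{proof}

With the other convention, the hypotheses of \cite[Th.~5.3]{FV2025} allow an infinite duality gap.

\begin{example}
Let $0\cdot(+\infty)=0$, $X=\R^2$, $T=\R$ and
\[
f(x)=x_2,\qquad g(x)=x_1^2,\qquad h_t=\delta_{H_t},\quad H_t:=\{x:2tx_1-x_2\le t^2\}.
\]
Each $\lambda h$ is the indicator function of a closed polyhedron. Hence $A=\B=\{x:x_2\ge x_1^2\}$ and $v(P)=\inf_\B(f-g)=0$.

A linear form bounded above on $\B$ is a nonnegative multiple of some $(2t,-1)$, and its maximum over $H_t$ is attained at $(t,t^2)\in\B$. Applying this to $x^*$ and $y^*$, we see that $a_q\le\delta_\B$ implies $a_q\le h_s+h_t$ for some $s,t$. So $K=\epi\delta_\B^c$ is $\ep$-convex. If $p=(x^*,y^*,\alpha,\beta)\in E$, then $y^*$ attains its maximum over $\B$, and this maximum is less than $\alpha-\eta$ for some $\eta>0$. Therefore
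\[
p=\big((0,1),0,\eta,0\big)+\big(x^*-(0,1),y^*,\alpha-\eta,\beta\big)\in\epi f^c+K.
\]
Thus $S=E$, so (AC) and (ECC) hold.

Given $\lambda$, choose $m\in\R$ with $m\ge t$ whenever $\lambda_t>0$. Then $\lambda h$ vanishes at $z_r:=(r,2mr)$ for all $r\ge0$. For $w:=((2m+2,0),0,1)$ we have $g^c(w)=(m+1)^2$, while \eqref{eq:sub} gives
\[
f^c(u)+(\lambda h)^c(w-u)\ge c(z_r,w)-f(z_r)=2r\qquad(u\in W,\ r\ge0).
\]
Hence $\Phi(\lambda,w)=-\infty$. As $\lambda$ was arbitrary, $v(\widetilde D_L)=-\infty<0=v(P)$.\qed
\end{example}

\section{Conclusions}\label{sec:conclusions}

The characterization of (ECC) reduces to the equality $\epi f^c+K=\epi(f+\delta_\B)^c$. The conjugate formula reads this equality along vertical lines, and the subdifferential formula reads it along parallel hyperplanes. The equality holds exactly when (AC) and (ECC) both do, with no assumption on $K$. For DC problems it yields the inf-max formula \eqref{eq:infmax}. When $0\cdot(+\infty)=0$, strong duality for $(P)-(\widetilde D_L)$ requires further conditions.

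\end{document}
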